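# Communication of a Scalar State over a Gaussian Channel with Noisy Output Feedback: When Are Linear Filters Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a scalar Gauss–Markov system is sent over a Gaussian channel under a per symbol power constraint, and the channel output is fed back through Gaussian noise. The main theorem of Gattami (arXiv:1506.00484) asserts that a certain linear scheme minimizes the average mean squared prediction error. That theorem is false as stated, so it has no proof at full strength. We give a counterexample that can be checked by hand, and then determine exactly when the theorem holds. For a nonzero state and a finite horizon, the scheme is optimal if the feedback is noiseless, the system is memoryless, or the horizon is at most two. These cases have a short proof by a known entropy argument. In every other case no linear encoder is optimal. For any level of feedback noise, we also show that the state space encoder of that paper is optimal among all encoders when its state space decoder is held fixed.

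## Notation

| Symbol | Meaning |
|---|---|
| $x^t$ | The samples of $x$ up to and including time $t$. |
| $\lVert X\rVert$ | $(\mathbf E X^2)^{1/2}$. |
| $\operatorname{mmse}(X\mid Y)$ | $\lVert X-\mathbf E\{X\mid Y\}\rVert^2$. |
| $h$, $I$ | Differential entropy and mutual information, in bits. |
| $Q(X\mid Y)$ | The conditional entropy power $2^{2h(X\mid Y)}/(2\pi e)$. |
| $\mathbf 1_A$ | The indicator of the event $A$. |

## I. Introduction

### A. Background

A single Gaussian sample is best sent over one use of a Gaussian channel by scaling it. For the state of a dynamical system there is a further consideration: the receiver already knows something about the state, and repeating it wastes power. With noiseless feedback, the transmitter subtracts the receiver's prediction and sends what remains.

With noisy feedback, the transmitter can only estimate that prediction. Theorem 1 of Gattami [1] states that subtracting this estimate is optimal among all causal schemes. However, the resulting symbol is in general correlated with earlier channel outputs. Those outputs then serve as side information about the symbol, and both linear and nonlinear encoders can exploit this.

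### B. Previous work

The noiseless feedback problem was solved by Bansal and Başar [2]; see also [3]. Freudenberg, Middleton and Solo [4] used entropy power to bound the performance of arbitrary causal strategies. Our proof of the valid cases of [1, Theorem 1] is an argument of this kind, and we claim no novelty for it.

For a constant Gaussian message and noisy feedback, Mishra, Vasal and Kim [5] optimized over a class of sequential linear schemes. The view of noisy feedback as coding with receiver side information appears in Ben-Yishai and Shayevitz [6] and, for control, in Khina et al. [7]. Nonlinear maps are known to improve on linear ones in the presence of such side information, from the constructions of Chen and Tuncel [8] and the numerical designs of Akyol et al. [9].

We need a strict improvement at every signal-to-noise ratio and every nondegenerate correlation. We prove it by changing the encoder on a rare event. Lu and Li [10] used a closely related modification on a Gaussian tail to obtain a necessary condition for linear optimality in Witsenhausen's problem. The splitting (2) of the channel noise and the filters in Theorem 3 come from [1].

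### C. Contributions

Throughout, the horizon $T$ is finite, the state is Gaussian and nonzero, and the signal fed back is the channel output. Let $a$ be the pole of the system and $N_{\rm f}$ the variance of the feedback noise.

1. Theorem 1 refutes [1, Theorem 1] with $T=3$, zero initial state, and all other parameters equal to one.
2. Theorem 2 is the corrected statement. The scheme of [1] is optimal if and only if $N_{\rm f}=0$, $a=0$, or $T\le2$. Otherwise a nonlinear scheme does strictly better than every linear one.
3. Theorem 3 shows that, for every $N_{\rm f}$, the encoder of [1, Theorem 2] is optimal for the decoder of that theorem.

No result of [1] is assumed.

## II. Preliminaries

We use three textbook facts. All variables have finite variance.

**Proposition 1 (Maximum entropy).** $Q(X\mid Y)\le\operatorname{mmse}(X\mid Y)\le\|X\|^2$.

*Proof.* See [11, Section 2.2]. ∎

**Proposition 2 (Conditional entropy power inequality).** If $h(X\mid Y)$ is finite and $W\sim\mathcal N(0,1)$ is independent of $(X,Y)$, then for real $a,b$,
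$$Q(aX+bW\mid Y)\ge a^2Q(X\mid Y)+b^2 .$$

*Proof.* See [11, Section 2.2]. ∎

**Proposition 3 (Gaussian update).** Let the scalars $X,Z$ and the vector $Y$ be centered and jointly Gaussian. Let $n\sim\mathcal N(0,N)$, $N>0$, be independent of them, and put $\tilde X=X-\mathbf E\{X\mid Y\}$. Then
$$\operatorname{mmse}(X\mid Y,Z+n)=\|\tilde X\|^2-\frac{(\mathbf E\{\tilde XZ\})^2}{\|Z\|^2-\|\mathbf E\{Z\mid Y\}\|^2+N}.$$

*Proof.* Project $\tilde X$ onto the innovation $Z-\mathbf E\{Z\mid Y\}+n$, which is independent of $Y$. ∎

## III. Problem Formulation

The system and the two channels are
$$
\begin{aligned}
x(t+1)&=ax(t)+bw(t), && t\ge0,\\
y(t)&=z(t)+n(t), && t\ge1,\\
y_{\rm f}(t)&=y(t)+n_{\rm f}(t), && t\ge1.
\end{aligned}
$$
Nothing is sent at time $0$. The initial state $x(0)$, which may be zero, and all noise samples are independent centered Gaussian variables. The variances of $w(t)$, $n(t)$ and $n_{\rm f}(t)$ are $1$, $N>0$ and $N_{\rm f}\ge0$. We also allow $N_{\rm f}=\infty$, meaning that there is no feedback. We assume $\|x(1)\|>0$, since otherwise there is nothing to estimate.

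**Problem 1.** Given $P>0$, choose a Borel encoder $z(t)=g_t(x^t,z^{t-1},y_{\rm f}^{t-1})$ with $\|z(t)\|^2\le P$ for each $t$, and a Borel decoder $\hat x(t)=f_t(y^{t-1})$, to minimize
$$J=\frac1T\sum_{t=1}^T\|x(t)-\hat x(t)\|^2 .$$

We call an encoder *linear* if every $g_t$ is affine. Theorem 1 of [1] claims that Problem 1 is always solved by the linear scheme
$$
\begin{aligned}
\hat x(t)&=\mathbf E\{x(t)\mid y^{t-1}\}, &\tilde x(t)&=x(t)-\hat x(t),\\
\check x(t)&=\mathbf E\{\tilde x(t)\mid x^t,y_{\rm f}^{t-1}\}, & z(t)&=\sqrt P\,\check x(t)/\|\check x(t)\|.
\end{aligned}\tag{1}
$$

It helps to describe what the transmitter knows without reference to the encoder. Put
$$\hat n(t)=\frac{N}{N+N_{\rm f}}\bigl(n(t)+n_{\rm f}(t)\bigr),\qquad \tilde n(t)=n(t)-\hat n(t),\tag{2}$$
with $\hat n=0$ if $N_{\rm f}=\infty$. These are white Gaussian processes with variances $\hat N=N^2/(N+N_{\rm f})$ and $\tilde N=N-\hat N$. They are independent of each other and of $x$, and $\tilde N>0$ exactly when $N_{\rm f}>0$.

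Since $y_{\rm f}(t)-z(t)=n(t)+n_{\rm f}(t)$, induction shows that the transmitter's information at time $t$ is
$$\mathcal F_t=\sigma(x^t,\hat n^{t-1})$$
for every encoder. An encoder is therefore just a sequence of $\mathcal F_t$-measurable variables $z(t)$ with $\|z(t)\|^2\le P$.

For any encoder, the best decoder is the conditional mean. Since $w(t)$ is independent of $(x(t),y^t)$, its cost satisfies
$$TJ=\|x(1)\|^2+\sum_{t=1}^{T-1}(a^2D_t+b^2),\qquad D_t=\operatorname{mmse}(x(t)\mid y^t).\tag{3}$$
Finally, define the positive numbers
$$q=\frac N{P+N},\qquad S_1=\|x(1)\|^2,\qquad S_{t+1}=a^2qS_t+b^2 .$$

## IV. Main Results

### A. A Counterexample

**Theorem 1.** Let $T=3$, $x(0)=0$ and $a=b=P=N=N_{\rm f}=1$. Scheme (1) sends $z(1)=x(1)$ and
$$z(2)=\frac{4x(2)-x(1)-y_{\rm f}(1)}{\sqrt{22}},\qquad\text{which gives } D_2=\frac{70}{87}.$$
After the same first symbol, one may instead send
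$$z(2)=\frac{5x(2)-x(1)-y_{\rm f}(1)}{6},\qquad\text{which gives } D_2=\frac45<\frac{70}{87}.$$
Hence (1) is not optimal, even among linear schemes.

*Proof.* The calculation is in the Appendix. ∎

The example also locates an error in [1]. Equation (39) there replaces $h(\tilde x(t)\mid y^t)$ by $h(\tilde x(t)\mid y(t))$, on the ground that $\tilde x(t)$ is independent of $y^{t-1}$. This independence need not survive conditioning on $y(t)$. In the example, $\mathbf E\{y(1)y(2)\}=1/\sqrt{22}$, and the two conditional variances at $t=2$ are $\frac32-\frac{121}{174}$ and $\frac32-\frac{121}{176}$.

### B. The Exact Range of Linear Optimality

**Theorem 2.** Consider Problem 1.

(i) If $N_{\rm f}=0$, $a=0$, or $T\le2$, then scheme (1) is optimal, with cost $\frac1T\sum_{t=1}^TS_t$.

(ii) If $0<N_{\rm f}\le\infty$, $a\ne0$ and $T\ge3$, then some admissible scheme has a cost strictly below the minimum over all linear encoders and all decoders.

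*Proof.* Both parts are proved in the Appendix. ∎

Part (ii) shows that no other choice of linear filters repairs the theorem. Its proof rests on a lemma about one use of the channel: sending a Gaussian symbol unchanged is suboptimal whenever the receiver already knows a proper part of it.

**Lemma 1.** Let $U,V,n$ be independent centered Gaussian variables with positive variances $r,v,N$, and let $Z=U+V$. There are Borel functions $g,\psi$ with $\|g(Z)\|=\|Z\|$ and
$$\|Z-\psi(U,g(Z)+n)\|^2<\frac{vN}{v+N}=\operatorname{mmse}(Z\mid U,Z+n).$$

*Proof.* The construction is in the Appendix. ∎

### C. Optimality for a Fixed Decoder

Define positive numbers $\rho_t$ and gains $K(t)$ by
$$\rho_1^2=S_1,\qquad K(t)=\frac{a\rho_t\sqrt P}{P+N},\qquad \rho_{t+1}^2=a^2q^2\rho_t^2+K(t)^2\hat N+b^2 .$$
The filters of [1, Theorem 2], started at the first transmission with $\hat x(1)=s(1)=0$, are
$$\hat x(t+1)=a\hat x(t)+K(t)y(t),\tag{4}$$
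$$s(t+1)=as(t)+K(t)\bigl(z(t)+\hat n(t)\bigr),\tag{5}$$
$$z(t)=\sqrt P\,\bigl(x(t)-s(t)\bigr)/\rho_t .\tag{6}$$
The encoder is linear, so this pair is not jointly optimal under the conditions of Theorem 2(ii). The following weaker statement does hold.

**Theorem 3.** Let $0\le N_{\rm f}\le\infty$ and fix the decoder (4). The encoder (5)–(6) is admissible. It minimizes $\|x(t)-\hat x(t)\|^2$ over all admissible encoders, linear or not, simultaneously for every $t\ge1$.

*Proof.* The argument, which uses only the triangle inequality, is in the Appendix. ∎

## V. Conclusions

Scheme (1) solves Problem 1 when the feedback is noiseless, the system is memoryless, or at most one transmission affects the cost. In all other cases, every linear encoder is strictly suboptimal.

The improvement supplied by Lemma 1 may be very small. We have not determined the optimal cost in those cases, nor whether the gap persists as $T\to\infty$. The impossibility statement of [1, Theorem 4] was deduced from the claimed optimality, so that deduction no longer applies. We do not decide that statement here, and we do not treat feedback of the state estimates.

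## Appendix

### Proof of Theorem 1

Since $\hat x(1)=0$, scheme (1) sends $z(1)=x(1)=w(0)$. Then $\|y(1)\|^2=2$ and
$$\tilde x(2)=x(2)-\tfrac12y(1)=\tfrac12w(0)+w(1)-\tfrac12n(1).$$
By (2), $\mathbf E\{y(1)\mid\mathcal F_2\}=x(1)+\hat n(1)=\frac12\bigl(x(1)+y_{\rm f}(1)\bigr)$. Thus $\check x(2)=u_4/4$, where
$$u_j=jx(2)-x(1)-y_{\rm f}(1)=(j-2)w(0)+jw(1)-n(1)-n_{\rm f}(1).$$
The four variables on the right are independent standard Gaussians, which gives the following moments.

| $j$ | $\mathbf E u_j^2$ | $\mathbf E\{u_jy(1)\}$ | $\mathbf E\{u_j\tilde x(2)\}$ |
|---|---|---|---|
| 4 | 22 | 1 | 11/2 |
| 5 | 36 | 2 | 7 |

The symbol $z(2)=u_j/\|u_j\|$ is admissible, and Proposition 3 gives
$$D_2=\frac32-\frac{(\mathbf E\{u_j\tilde x(2)\})^2}{2\,\mathbf Eu_j^2-\frac12(\mathbf E\{u_jy(1)\})^2}.$$
This equals $\frac32-\frac{121}{174}=\frac{70}{87}$ for $j=4$, and $\frac32-\frac{49}{70}=\frac45$ for $j=5$. The two schemes have the same $D_1$. By (3), the second lowers $3J$ by $2/435$. ∎

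### Proof of Theorem 2(i)

Take any encoder and any $N_{\rm f}$. The noise $n(t)$ is independent of $(x(t),z(t),y^{t-1})$, and $\|y(t)\|^2\le P+N$. Hence
$$I(x(t);y(t)\mid y^{t-1})\le h(y(t))-h(n(t))\le\tfrac12\log_2(1/q).$$
Equivalently, $Q(x(t)\mid y^t)\ge q\,Q(x(t)\mid y^{t-1})$. Proposition 2 then gives
$$Q(x(t+1)\mid y^t)\ge a^2q\,Q(x(t)\mid y^{t-1})+b^2 .$$
The entropy power of $x(1)$ is $S_1$. Induction, which also keeps the entropies finite, and Proposition 1 yield
$$\operatorname{mmse}(x(t)\mid y^{t-1})\ge S_t\qquad\text{for every encoder}.\tag{7}$$

In each case of (i), the transmitter knows $\hat x(t)$ for all $t\le T-1$: it knows $y^{t-1}$ if $N_{\rm f}=0$, and $\hat x(t)=0$ in the other two cases. So $\check x(t)=\tilde x(t)$, and the symbol in (1) is a multiple of $\tilde x(t)$, independent of $y^{t-1}$. Proposition 3 gives $D_t=q\|\tilde x(t)\|^2$, so
$$\|\tilde x(t+1)\|^2=a^2q\|\tilde x(t)\|^2+b^2 .$$
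Equality therefore holds in (7) for all $t\le T$. ∎

For later use, define $\tilde x(t)$ and $\check x(t)$ as in (1) for an arbitrary encoder. Then (7) gives
$$\mathbf E\{\check x(t)x(t)\}=\mathbf E\{\tilde x(t)x(t)\}=\|\tilde x(t)\|^2\ge S_t>0 .\tag{8}$$
Thus $\|x(t)\|$ and $\|\check x(t)\|$ are positive. In particular, (1) is always well defined.

### Proof of Lemma 1

We move a rare interval of large positive values of $Z$ to a single negative channel input, which the receiver can recognize by comparison with $U$.

Scale all variables so that $r+v=1$, and put
$$c=\sqrt{v+N},\qquad k=\frac v{v+N}.$$
The error to be beaten is $kN=(1-k)v$. All asymptotic statements below are for $L\to\infty$ with $r,v,N$ fixed.

*The scheme.* Let $A=\{L\le Z\le L+1\}$ and $p=\Pr(A)$. Then $p\ge(2\pi)^{-1/2}e^{-(L+1)^2/2}$ and $pL^2\to0$. Let $Z'=-cL$ on $A$ and $Z'=Z$ elsewhere, and put $\theta=\|Z'\|$. Since $c^2-1=N-r$,
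$$\theta^2=1+pL^2\bigl(N-r+o(1)\bigr)\to1 .$$
Send $g(Z)=Z'/\theta$, which has unit power. The receiver computes
$$M=\theta\,(g(Z)+n)-U=Z'-U+\theta n$$
and, with the threshold $\tau=(c+r/2)L$, outputs
$$\psi=\begin{cases}L,& M<-\tau,\\ U+kM,& M\ge-\tau.\end{cases}$$
We compare its error $\varepsilon=Z-\psi$ with the Gaussian variable $\varepsilon_0=(1-k)V-k\theta n$, for which
$$\mathbf E\varepsilon_0^2=kN+k^2N(\theta^2-1)=kN+pL^2\bigl(k^2N(N-r)+o(1)\bigr).\tag{9}$$

*Outside $A$.* Here $M=V+\theta n$. So $\varepsilon=\varepsilon_0$ except on the event $B=\{V+\theta n<-\tau\}$, where $\varepsilon=Z-L$. Put $\lambda=1+r/(2c)>1$, so that $\tau=\lambda cL$. The variance of $V+\theta n$ tends to $c^2$, and the Gaussian tail bound gives
$$\Pr(B)\le e^{-(\lambda^2+o(1))L^2/2}.$$
By Hölder's inequality with exponents $\lambda/(\lambda-1)$ and $\lambda$,
$$
\begin{aligned}
\mathbf E\{(\varepsilon^2-\varepsilon_0^2)\mathbf 1_{A^{\mathsf c}}\}
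&\le\mathbf E\{(Z-L)^2\mathbf 1_B\}\\
&\le O(L^2)\,e^{-(\lambda+o(1))L^2/2}=o(pL^2).
\end{aligned}\tag{10}
$$

*On $A$.* Write $O_4(1)$ for a random variable whose conditional fourth moment given $A$ stays bounded. The pair $(U-rZ,n)$ is independent of $Z$, and $|Z-L|\le1$ on $A$. Therefore $U=rL+O_4(1)$ and $V=vL+O_4(1)$, so
$$\varepsilon_0=kNL+O_4(1),\qquad M=-(c+r)L+O_4(1).$$
The event $M\ge-\tau$ requires the last remainder to be at least $rL/2$. By Markov's inequality, $\Pr(M\ge-\tau\mid A)=O(L^{-4})$.

If $M<-\tau$, then $|\varepsilon|\le1$. Otherwise $\varepsilon=V-kM$, and $\mathbf E\{(V-kM)^4\mid A\}=O(L^4)$. The Cauchy–Schwarz inequality now gives $\mathbf E\{\varepsilon^2\mid A\}=O(1)$. Hence
$$\mathbf E\{(\varepsilon^2-\varepsilon_0^2)\mathbf 1_A\}=-pL^2\bigl(k^2N^2+o(1)\bigr).\tag{11}$$

Adding (9), (10) and (11), we obtain
$$\mathbf E\varepsilon^2\le kN-pL^2\bigl(k^2Nr+o(1)\bigr),$$
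which is less than $kN$ for all large $L$. ∎

### Proof of Theorem 2(ii)

We use the conditional mean decoder, so the cost is given by (3). Removing the means of the symbols of a linear encoder shifts the outputs by known constants and does not increase the power. We may therefore identify linear encoders with sequences in which $z(t)$ lies in the linear span of $(x^t,\hat n^{t-1})$ and $\|z(t)\|^2\le P$.

These sequences form a compact set. The cost is continuous on it, since the outputs are Gaussian with a nonsingular covariance matrix. So a best linear encoder exists. Suppose, for a contradiction, that it is optimal among all encoders.

Let $m=T-1\ge2$. Write $Y=y^{m-1}$ and $Z=z(m)$, and let $\hat x,\tilde x,\check x$ be defined at time $m$ as in (1). Put $\sigma=\|\check x\|$, which is positive by (8). The symbol $Z$ enters (3) only through $a^2D_m$, and $a\neq0$. It must therefore minimize $D_m$ among all admissible symbols at time $m$.

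One competitor is $Z^*=\sqrt P\,\check x/\sigma$. By Proposition 3,
$$D_m\le\|\tilde x\|^2-\frac{P\sigma^2}{P+N-\|\mathbf E\{Z^*\mid Y\}\|^2}.\tag{12}$$
In particular $D_m<\|\tilde x\|^2$, so $\mathbf E\{\tilde xZ\}\neq0$.

*Step 1: the last symbol is independent of the earlier outputs.* Put $U=\mathbf E\{Z\mid Y\}$, $V=Z-U$ and $v=\|V\|^2$. Since $\mathbf E\{\tilde xV\}=\mathbf E\{\tilde xZ\}\ne0$, we have $v>0$. Gaussian regression gives
$$x(m)=\hat x+\alpha V+R,$$
where $\alpha\ne0$ and $R$ is centered and independent of $(Y,Z,n(m))$. Thus
$$D_m=\alpha^2\frac{vN}{v+N}+\|R\|^2 .$$
If $\|U\|>0$, take $g,\psi$ from Lemma 1. Send the admissible symbol $g(Z)$, and estimate $x(m)$ by $\hat x+\alpha(\psi-U)$. The mean squared error is $\alpha^2\|Z-\psi\|^2+\|R\|^2<D_m$, contrary to optimality. Hence $U=0$.

*Step 2: the receiver's prediction is zero.* Since $Z$ is $\mathcal F_m$-measurable,
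$$|\mathbf E\{\tilde xZ\}|=|\mathbf E\{\check xZ\}|\le\sigma\|Z\|.$$
With $U=0$, Proposition 3 gives
$$D_m\ge\|\tilde x\|^2-\frac{\sigma^2\|Z\|^2}{\|Z\|^2+N}\ge\|\tilde x\|^2-\frac{P\sigma^2}{P+N}.\tag{13}$$
Comparing (12) and (13) shows that $\mathbf E\{\check x\mid Y\}=0$. So both $\check x$ and $\tilde x$ are orthogonal to $\hat x$.

Write $\hat x=\sum_{t=1}^{m-1}\beta_ty(t)$. In $y(t)=z(t)+\hat n(t)+\tilde n(t)$, the first two terms are $\mathcal F_m$-measurable and the third is independent of $\mathcal F_m$. Therefore
$$\check x-\tilde x=\hat x-\mathbf E\{\hat x\mid\mathcal F_m\}=\sum_{t=1}^{m-1}\beta_t\tilde n(t),$$
and
$$0=\mathbf E\{(\check x-\tilde x)\hat x\}=\tilde N\sum_{t=1}^{m-1}\beta_t^2 .$$
The feedback is noisy, so $\tilde N>0$. It follows that $\hat x=0$.

*Step 3: a zero prediction is not optimal.* We have $0=\hat x=a\,\mathbf E\{x(m-1)\mid Y\}$ with $a\ne0$, and also $\check x=\tilde x=x(m)$. Together with (13), this gives
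$$D_{m-1}=\|x(m-1)\|^2>0,\qquad D_m\ge q\|x(m)\|^2 .$$
Now send $z(t)=\sqrt P\,x(t)/\|x(t)\|$ at the two times $t=m-1$ and $t=m$. Estimating $x(t)$ from $y(t)$ alone already achieves the error $q\|x(t)\|^2$. So $D_{m-1}$ strictly decreases, $D_m$ does not increase, and the earlier terms of (3) are unchanged. This contradicts optimality.

The best linear encoder is therefore strictly outperformed by some admissible scheme. ∎

### Proof of Theorem 3

For an arbitrary admissible encoder, define $s$ by (5), and put $\xi=x-s$ and $\eta=s-\hat x$. Then $\xi(1)=x(1)$, $\eta(1)=0$, and
$$
\begin{aligned}
\xi(t+1)&=a\xi(t)-K(t)z(t)-K(t)\hat n(t)+bw(t),\\
\eta(t+1)&=a\eta(t)-K(t)\tilde n(t).
\end{aligned}
$$
The variable $\eta(t)$ is a linear function of $\tilde n$ that does not depend on the encoder. The variable $\xi(t)$ is $\mathcal F_t$-measurable, hence independent of $\tilde n$. So
$$\|x(t)-\hat x(t)\|^2=\|\xi(t)\|^2+\|\eta(t)\|^2,$$
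and it suffices to minimize $\|\xi(t)\|$.

Since $\hat n(t)$ and $w(t)$ are independent of each other and of $\mathcal F_t$,
$$\|\xi(t+1)\|^2=\|a\xi(t)-K(t)z(t)\|^2+K(t)^2\hat N+b^2 .$$
If $\|\xi(t)\|\ge\rho_t$, the triangle inequality gives
$$\|a\xi(t)-K(t)z(t)\|\ge|a|\rho_t-|K(t)|\sqrt P=|a|q\rho_t,$$
and hence $\|\xi(t+1)\|\ge\rho_{t+1}$. As $\|\xi(1)\|=\rho_1$, we get $\|\xi(t)\|\ge\rho_t$ for every $t$.

For the encoder (6), $a\xi(t)-K(t)z(t)=aq\,\xi(t)$. The same induction then gives $\|\xi(t)\|=\rho_t$ and $\|z(t)\|^2=P$ for every $t$. ∎
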